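# Report: Ski Rental with Weak Predictors and Square-Root Voting

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Introduction

A skier pays rent at rate 1 until the season ends or until she buys skis at price 1. Without advice, the best randomized competitive ratio is $c_0=e/(e-1)$ [2]. Huang's report [1] adds a predictor that is right with probability $p$. It considers discarding predictors with $p\le 1/2$ and cancelling conflicting predictions. It then sets aside the case of several predictors, because their errors may be dependent.

We take up these questions for predictors that name the length of the season. We study the *gain*, the amount by which the optimal randomized ratio falls below $c_0$. For every known joint law of which predictors are right, we determine the gain within an absolute constant factor.

For weak predictors we also find the leading constant in two cases: they are right independently, or they are exchangeable and only a small fraction can be right at once. In both cases it is asymptotically optimal to favor each reported value in proportion to the **square root of its weighted vote share**. With $\gamma=\frac{e}{2(e-1)^2}\approx0.46$, the results include the following.

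| Predictors | Gain, up to a factor $1+o(1)$ |
|---|---|
| One, with accuracy $p\to0$ | $\gamma p^2$ |
| Independent, with $\sum_i p_i\to0$ | $\gamma\sum_i p_i^2$ |
| $n$ independent, with accuracy $p\to0$, for any $n$ | $\frac{\gamma}{n}\big(\mathbb E\sqrt{\mathrm{Bin}(n,p)}\big)^2$ |
| Exchangeable, with a random fraction $X\le\xi$ right, $\xi\to0$ | $\gamma\big(\mathbb E\sqrt X\big)^2$ |

These lower bounds let the adversary see who is right before choosing the wrong reports. For independent predictors of equal accuracy, we show that removing this power changes the gain by at most a constant factor. We do not determine the exact ratio at a fixed accuracy such as $p=1/2$.

### 1.1 Online Algorithms

An algorithm chooses a possibly random buying time $T$. In a season of length $y>0$ it pays $y$ if $y\le T$, and $1+T$ otherwise. The offline optimum pays $\min(y,1)$. The other convention at $y=T$ gives the same optimal ratios, since $T$ can be replaced by $(1+\epsilon)T$.

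### 1.2 Predictors

There are $n$ predictors and a known law $\mu$ on subsets of $[n]$. The adversary fixes $y$, and then a set $K\sim\mu$ of *truthful* predictors is drawn. Each $i\in K$ reports $z_i=y$. The adversary sees $K$ and chooses the other reports freely. The algorithm sees only $z=(z_1,\dots,z_n)$, and its coins are private. We write

$$CR(\mu)=\inf_{\text{algorithms}}\ \sup_{y,\ \text{adversaries}}\frac{\mathbb E[\text{cost}]}{\min(y,1)},\qquad \Gamma(\mu)=c_0-CR(\mu)\ge0 .$$

A law $\nu$ *dominates* $\mu$ if $\nu(\mathcal A)\ge\mu(\mathcal A)$ for every family $\mathcal A$ closed under supersets. By Strassen's theorem, one can then couple $K\sim\mu$ and $S\sim\nu$ with $K\subseteq S$.

Call a finite measure on seasons and reports *admissible* if, given $y$, a random set $S$ of predictors reports $y$ and the law of $S$ dominates $\mu$. The adversary can simulate such reports. So for an admissible measure, $CR(\mu)$ is at least the smallest integrated cost of an algorithm divided by the integrated offline cost.

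## 2 Previous Approaches

### 2.1 Yes/No Predictors

The predictor in [1] says whether $y\ge1$. For error probability $\epsilon\to0$, the report obtains ratio $1+\Theta(\sqrt\epsilon)$. Related bounds for noisy and calibrated classifiers appear in [3, 4].

**Status:** If such a predictor is only guaranteed accuracy $1/2$, the adversary can turn it into a fair coin. A predictor that names a length stays useful at every positive accuracy.

### 2.2 Lists with One Correct Expert

Gollapudi and Panigrahi [5] give tight bounds for $k$ experts, one of whom is exactly right. The randomized ratio is $1/(1-(1-1/k)^k)=c_0-\gamma/k+O(k^{-2})$.

**Status:** This is the closest earlier tight result, and it corresponds to $K$ being a uniformly random singleton. We allow any number of predictors to be right, including none. To leading order, one predictor of accuracy $p$ turns out to be worth a guaranteed list of $1/p^2$ values.

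### 2.3 Predictors with a Stated Accuracy

Gupta, Panigrahi, Subercaseaux and Sun [6] study predictions that are right with a small probability and arbitrary otherwise. Their main results concern caching and covering. For ski rental, [7, 8] compute optimal algorithms by linear programming when accuracy is guaranteed *conditional on the prediction*. The second of these also computes a critical accuracy below which the guarantee does not help.

**Status:** We use the type of error in [6], with accuracy guaranteed for each season as in Section 3 of [1]. We know of no earlier tight bounds for ski rental with weak predictors in this model.

## 3 Concrete Findings

### 3.1 Many Expert Case

**Notation:**

$$\begin{aligned}
P&=\text{the partition of $[n]$ into blocks of equal reports}\\
S&=\text{the block that reports $y$, or $\emptyset$ if there is none}\\
\mathcal D&=\text{all laws of pairs $(P,S)$, $S\in P\cup\{\emptyset\}$, in which the law of $S$ dominates $\mu$}\\
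w&=\text{voting weights } w_i\ge0 \text{ with } \textstyle\sum_i w_i=1,\quad w(S)=\sum_{i\in S}w_i
\end{aligned}$$

Two numbers describe a panel of predictors:

$$\chi(\mu)=\min_{\mathcal D}\ \mathbb E\sum_{B\in P}\Pr(S=B\mid P)^2,\qquad\qquad \rho(\mu)=\max_w\ \mathbb E_{K\sim\mu}\sqrt{w(K)} .$$

All implied constants below are absolute. We assume $\rho>0$, since otherwise no predictor is ever truthful and $\Gamma=\chi=0$.

**Theorem 1.** For every $n$ and $\mu$, we have $\chi/37\le\Gamma\le1.6\,\chi$.

**Theorem 2.** For every $n$ and $\mu$, square-root voting gives

$$CR(\mu)\le1+\left(e-1+\frac{e\rho^2}{2(1+\rho)^2(1+3\rho)}\right)^{-1}. \tag{1}$$

In particular, $\Gamma\ge\gamma\rho^2(1-O(\rho))$. This is tight in the following two cases.

(a) If the events $i\in K$ are independent, with arbitrary probabilities $p_i$, then
$$\Gamma=\gamma\rho^2+O\big(\rho^3\sqrt{\ln(e/\rho)}\big).$$

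(b) If $\mu$ is invariant under permutations and $|K|\le\xi n$ always, where $\xi\le1/8$, then
$$\Gamma=\gamma\rho^2\big(1+O(\rho+\xi)\big).$$

**Theorem 3.** Suppose the predictors are truthful independently with the same probability $p$, and the adversary must fix each predictor's wrong report before $K$ is drawn. Then the gain is $\Theta(\min\{p,np^2\})$.

The table follows from simple estimates of $\rho$. For independent predictors, $\max_i p_i\le\rho\le\sqrt{\max_i p_i}$, by putting all weight on one predictor and by Jensen's inequality. Also

$$\Big(1-\sum_i p_i\Big)\Big(\sum_i p_i^2\Big)^{1/2}\le\rho\le\Big(\sum_i p_i^2\Big)^{1/2}.$$

The left side takes $w_i\propto p_i^2$ and counts only singletons $K$. The right side uses subadditivity of the square root and Cauchy–Schwarz.

For exchangeable predictors, concavity makes equal weights optimal, so $\rho=\mathbb E\sqrt{|K|/n}$. For $|K|\sim\mathrm{Bin}(n,p)$, Hölder's inequality $\mathbb E|K|\le(\mathbb E|K|^{1/2})^{2/3}(\mathbb E|K|^2)^{1/3}$ and the bounds above give

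$$\frac{np^2}{1+np}\le\rho^2\le\min\{p,np^2\}. \tag{2}$$

### 3.2 Lemmas

A *forecast* assigns a number $h_P(B)\ge0$ to each block $B$ of each partition $P$. Put $h_P(\emptyset)=0$ and $H_P=\sum_{B\in P}h_P(B)^2$. The *score* of the forecast on $(P,S)$ is $2h_P(S)-H_P$, a form of the Brier score. Our first lemma turns a good forecast into an algorithm.

**Lemma 3.2.1.** Let $0<\eta\le1$ and $0\le\beta\le\eta^2$. Suppose a forecast has $H_P\le\eta^2$ for all $P$, and expected score at least $\beta$ under every law in $\mathcal D$. Then

$$CR(\mu)\le c:=1+\frac1{e-1+eg},\qquad\text{where } g=\frac{\beta}{2(1+\eta)^2(1+3\eta)} .$$

*Proof.* The algorithm postpones purchases that would fall just before a reported value, and buys slightly faster elsewhere. Put

$$\lambda=\frac1{1+\eta},\qquad \kappa=\frac{c-1}{1+3\eta},\qquad \ell(t)=\min\Big\{\lambda,\frac t\eta,\frac{1-t}\eta\Big\}\quad(0\le t\le1).$$

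Then $\int_0^1\ell=\lambda-\lambda^2\eta=\lambda^2$.

Fix the reports. A value $v\in(0,1)$ reported by block $B$ receives a window of length $a_v=\ell(v)h_P(B)\le\min\{v,\lambda\eta\}$. Define

$$\phi(t)=\max_v\ (a_v-v+t)_+\mathbf 1[t\le v],\qquad b(t)=\ell(t)\frac{\beta+H_P}2,$$

with $\phi=0$ if there is no such $v$. Let $\psi=b-\phi$ and $\Psi(t)=\int_0^t\psi$, and set

$$F(t)=(c-1)(e^t-1)+\kappa e^t\big(\psi(t)+\Psi(t)\big).$$

The function $\phi$ is left-continuous and piecewise linear, has slopes 0 or 1, and jumps only downward. Moreover $\phi(0)=0$, $\phi\le\lambda\eta$ and $\int_0^1\phi\le\lambda^2H_P/2$. Since $b\ge0$ and $b'\ge-\eta$, away from breakpoints we have

$$\psi'+2\psi+\Psi\ge-1-\eta-2\lambda\eta-\lambda^2\eta^2/2\ge-(1+3\eta).$$

Hence $F'=e^t[c-1+\kappa(\psi'+2\psi+\Psi)]\ge0$. So $F$ is nondecreasing and left-continuous, with $F(0)=0$.

The algorithm draws $T$ with $\Pr(T<t)=\min\{F(t),1\}$ for $t\le1$, and puts any remaining mass at 1. Differentiation verifies that

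$$\int_0^tF=(c-1)(e^t-1-t)+\kappa e^t\Psi(t).$$

**Case 1:** $y\le1$. The expected cost is $y-\int_0^y\min\{F,1\}+\min\{F(y),1\}$. Since $(F-1)_+$ is nondecreasing, removing the truncation cannot decrease this expression. The cost is therefore at most

$$y-\int_0^yF+F(y)=cy+\kappa e^y\psi(y). \tag{3}$$

By construction, $\psi(y)\le\frac12\ell(y)(\beta-\text{score})$. The block reporting $y$ contains $K$, so the law of $(P,S)$ is in $\mathcal D$. Thus $\mathbb E\psi(y)\le0$, and the expected cost is at most $cy$.

**Case 2:** $y>1$ and $F(1)\le1$. Here $\Psi(1)\ge\lambda^2(\beta+H_P)/2-\lambda^2H_P/2=\lambda^2\beta/2$. The cost is

$$2-\int_0^1F\le2-(c-1)(e-2+eg)=c.$$

**Case 3:** $y>1$ and $F(1)>1$. By left-continuity, $F(\tau)>1$ for some $\tau<1$. The skier has then bought before $\tau$, so her cost is the same as in a season of length $\tau$. By (3), it is at most $c\tau+\kappa e\eta(1-\tau)$. This is at most $c$, because $\kappa e\eta\le e(c-1)\le c$. ∎

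For the next lemma, define the increasing function

$$q(u)=\begin{cases}-\ln(1-u)&0\le u\le1-1/e,\\ 2+u&1-1/e<u<1.\end{cases}$$

**Lemma 3.2.2.** Let $u$ and $u'$ be uniform on $[0,1)$, with $u$ independent of the reports, and let $y=q(u')$. Every algorithm pays at least $1-2\Pr(u'<u)$ in expectation, and the offline optimum pays $1-1/e$. If the instance is admissible, it follows that $\Gamma\le2c_0\Pr(u'<u)$.

*Proof.* No season has length in $(1,2)$, so buying after time 1 is no better than buying at 1. Assume $T\le1$. In the season $q(u)$, every such $T$ has expected cost $\int_0^Te^{-t}dt+e^{-T}=1$. The cost is nondecreasing in the season length and at most 2. Replacing $u$ by $u'$ therefore lowers it by at most $2\Pr(u'<u)$. The offline cost is $\int_0^1e^{-t}dt$. ∎

Lemma 3.2.2 loses a constant factor. The next lemma avoids this loss by giving the adversary a little slack. Say that $\nu$ *$\epsilon$-dominates* $\mu$ if, for every family $\mathcal A$ closed under supersets,

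$$\nu(\mathcal A)\,\mu(\mathcal A^c)\ge(1+\epsilon)\,\mu(\mathcal A)\,\nu(\mathcal A^c). \tag{4}$$

**Lemma 3.2.3.** Let $0<2\sigma\le\eta\le1/20$ and $\zeta\le1/4$, and let $\nu$ $8\eta$-dominate $\mu$. Suppose there is a random list of disjoint nonempty sets $K_1,\dots,K_m\subseteq[n]$, with weights $a_j>0$, such that:

1. $\mathbb E\sum_ja_j\mathbf 1[K_j=B]=\nu(B)$ for every nonempty $B$;
2. the law of $K_0=[n]\setminus\bigcup_{j\ge1}K_j$ dominates $\nu$;
3. $\sum_ja_j^2\le\sigma^2$ always;
4. $Z=\nu(\emptyset)+\sum_ja_j$ satisfies $\mathbb E\big[(1+Z)\mathbf 1[|Z-1|>\eta]\big]\le\zeta$.

Then

$$\Gamma(\mu)\le\frac{e^\eta}{(1-\eta)^2}\,\gamma\sigma^2+6\zeta .$$

*Proof.* Call a list *good* if $|Z-1|\le\eta$. We attach a measure on seasons and reports to each list, and then average over lists.

**Good lists.** Put $h_j=a_j/Z$. Then $\sum h_j\le1$ and $\sum h_j^2\le\sigma^2/(1-\eta)^2\le\eta^2$. Place disjoint arcs $[v_j-h_j,v_j)$ on the circle $\mathbb R/\mathbb Z$, and rotate them together by a uniform angle. Identify the circle with $[0,1)$. The set $K_j$ reports $v_j$, and $K_0$ reports 2. Generate the season as follows.

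- At points of $(0,1)$ outside the arcs, it ends at hazard rate 1, with $S=\emptyset$.
- In the interior of an arc, it does not end.
- On reaching $v_j$, it ends with probability $h_j$, with $S=K_j$.
- If it survives to time 1, then $y=2$ and $S=K_0$.

Fix the list and the rotation, and let $G(t)=\Pr(y>t)$. Let $d(t)$ be the distance from the start of the arc containing $t$, or 0 outside the arcs. Write $d=d(0)=d(1)\le\eta$. We claim that

$$\int_0^tG+(1-d(t))\,G(t)=1-d\qquad(0\le t\le1). \tag{5}$$

The two sides agree at 0. Outside the arcs $G'=-G$, and inside them $G'=0$ and $d'(t)=1$, so the left side has derivative zero. It is continuous at $v_j$, since $G(v_j)=(1-h_j)G(v_j^-)$. This proves (5).

Buying at $T\le1$ costs $\int_0^TG+G(T)\ge1-d$, and buying after 1 is no better than buying at 1. The offline cost is $\int_0^1G=(1-d)(1-G(1))$. Using $1-(1-h)e^h=\int_0^hse^s\,ds$, we get

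$$eG(1)=\prod_j(1-h_j)e^{h_j}\ge1-x,\qquad\text{where } x=\frac{e^\eta\sigma^2}{2(1-\eta)^2}. \tag{6}$$

**Bad lists.** Let every predictor report $y$. For $0<y<1$, give $(y,S)$ the measure $e^{-y}dy\otimes\big(\nu(\emptyset)\delta_\emptyset+\sum_ja_j\delta_{K_j}\big)$. Add mass $1/e$ at $(y,S)=(2,K_0)$. By condition 4, bad lists contribute total mass at most $\zeta$.

**Admissibility.** Consider a good list and $y<1$. The uncovered length in $(0,y)$, plus $\sum_{v_j<y}h_j$, is within $\eta$ of $y$. Also $0\le\sum_j(-\ln(1-h_j)-h_j)\le\sum_j h_j^2\le\eta$. Hence

$$e^{-2\eta}\le e^yG(y^-)\le e^\eta .$$

Given the list, each $v_j$ is uniform, and each point is uncovered with probability $\nu(\emptyset)/Z$. Moreover $e^{-\eta}\le1/Z\le e^{2\eta}$. By condition 1, the averaged density of $(y,S=B)$ is therefore $e^{-y}\nu(B)$ times a factor in $[e^{-3\eta},e^{3\eta}]$. This includes $B=\emptyset$.

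Since $e^{6\eta}\le1+8\eta$, inequality (4) shows that the conditional law of $S$ dominates $\mu$. At $y=2$, the law of $K_0$ is reweighted by factors in $[e^{-\eta},1]$, so condition 2 gives the same conclusion.

**The ratio.** Let $M=\mathbb E[(1-d)\mathbf 1_{\text{good}}]\ge(1-\eta)(1-\zeta)\ge1/2$. Every algorithm has integrated cost at least $M$. By (6), the integrated offline cost is at most $M(1-(1-x)/e)+\zeta$. Hence $1/CR\le1/c_0+x/e+2\zeta$, and

$$\Gamma=c_0\,CR\cdot\Big(\frac1{CR}-\frac1{c_0}\Big)\le c_0^2\Big(\frac xe+2\zeta\Big).$$

The claim follows from $c_0^2/e=2\gamma$ and $2c_0^2<6$. ∎

**Lemma 3.2.4.** Let $f\ge0$ be integrable on $[0,\infty)$, and let $U$ be uniform on $[0,1]$. Then $\mathbb E\sum_{k\ge0}f(k+U)=\int_0^\infty f$. If $f$ is nonincreasing, the sum is always within $f(0)$ of the integral.

*Proof.* The first claim follows by integrating term by term. For nonincreasing $f$, the sum lies between $\int_U^\infty f$ and $f(U)+\int_U^\infty f$. ∎

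### 3.3 Arbitrarily Dependent Experts

*Proof of Theorem 1.* Consider forecasts with $\sum_Bh_P(B)\le1$. Against a fixed law in $\mathcal D$, the best one is $h_P(B)=\Pr(S=B\mid P)$, and its expected score is $\mathbb E H_P$.

The expected score is continuous, concave in the forecast and linear in the law. Both range over compact convex sets. By the minimax theorem, a single forecast scores at least $\chi$ against all of $\mathcal D$. Lemma 3.2.1 with $\eta=1$ and $g=\chi/32$ gives

$$\Gamma\ge\frac{eg}{(e-1)(e-1+eg)}\ge\frac\chi{37}.$$

For the other direction, take a law attaining $\chi$ and draw $P$ from it. Give each block $B$ an arc of length $\Pr(S=B\mid P)$ on the circle. Make the arcs disjoint and rotate them together uniformly. Each block reports $q$ of the right end of its arc.

Draw an independent uniform point $u$. If it lies in the arc of $B$, let $u'$ be the right end of that arc and let $S=B$. Otherwise let $u'=u$ and $S=\emptyset$. By rotation invariance, $u'$ is uniform and independent of $S$. So the instance with $y=q(u')$ is admissible.

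The event $u'<u$ occurs when the move from $u$ to $u'$ passes 0. Its probability is the expected length of the move, which is $\chi/2$. Lemma 3.2.2 gives $\Gamma\le c_0\chi\le1.6\chi$. ∎

*Proof of (1).* Take weights $w$ attaining $\rho$, and use the forecast

$$h_P(B)=\rho\sqrt{w(B)} .$$

Then $H_P=\rho^2$ for every $P$. Under any law in $\mathcal D$, the expected score is $2\rho\,\mathbb E\sqrt{w(S)}-\rho^2\ge\rho^2$. Apply Lemma 3.2.1 with $\eta=\rho$ and $\beta=\rho^2$. ∎

Note: cancelling conflicting predictions loses almost all of the gain of two weak predictors. Two independent predictors of accuracy $p\to0$ have gain $(2+o(1))\gamma p^2$, but an algorithm that ignores both whenever they disagree gains only $O(p^4)$.

To see this, let the adversary make them disagree precisely when exactly one is truthful. On that event the algorithm pays at least 1 in a season $q(u)$. Otherwise they act as one predictor of accuracy $p'=p^2/(p^2+(1-p)^2)$. For that predictor $\chi=p'^2$, and the instance above forces cost at least $1-p'^2$.

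### 3.4 Independent Experts

*Proof of Theorem 2(a).* By (1), it remains to bound $\Gamma$ from above. We may assume that $\rho$ is below a small absolute constant, since otherwise the error term covers the claim. We may also delete predictors with $p_i=0$.

**Adding slack.** Put $\eta=8\rho\sqrt{\ln(e/\rho)}$. Let $\nu$ be the product law with probabilities $p_i'=(1+8\eta)p_i<1$.

Fix a nontrivial family $\mathcal A$ closed under supersets. Let $f(s)$ be its probability under the product law with parameters $sp_i$, and let $I_i$ be the probability that $i$ is pivotal. Russo's formula and the Efron–Stein inequality [12] give

$$sf'(s)=\sum_i sp_iI_i\ge\sum_i sp_i(1-sp_i)I_i\ge f(s)(1-f(s)).$$

So $f/(1-f)$ grows at least in proportion to $s$, and $\nu$ $8\eta$-dominates $\mu$.

Let $r=\rho(\nu)$, so that $r\ge\max_i p_i'$. We obtain $K\sim\mu$ from $K'\sim\nu$ by keeping each element with probability $1/(1+8\eta)$. Since $\sqrt{w(K)}\ge w(K)/\sqrt{w(K')}$ when $w(K')>0$, this gives $r\le(1+8\eta)\rho$.

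Let $w$ attain $r$. Every $w_i$ is positive, because $\nu(\{i\})>0$ and the square root has infinite slope at 0. The Lagrange conditions are therefore

$$\sum_{B\ni i}\frac{\nu(B)}{\sqrt{w(B)}}=r\qquad\text{for every } i. \tag{7}$$

The multiplier equals $r$, as one sees by multiplying by $w_i$ and summing. Set

$$\sigma=\frac r{1-2r}\le2\rho,\qquad a(B)=\sigma\sqrt{w(B)}.$$

**Building the list.** We want each nonempty set $B$ to appear $\nu(B)/a(B)$ times on average. The key fact is that this target is a mixture of product laws.

For $t\ge0$, let $\nu_t(B)=\nu(B)e^{-tw(B)}/N_t$, where $N_t$ normalizes. This is a product law. Its marginals $p_i(t)$ decrease in $t$, starting from $p_i'$. Define

$$\Lambda(t)=\int_0^t\frac{N_s}{\sigma\sqrt{\pi s}}\,ds .$$

Since $N_s\ge\nu(\emptyset)>0$, the function $\Lambda$ increases continuously to infinity. The identity $\int_0^\infty e^{-t\alpha}(\pi t)^{-1/2}dt=\alpha^{-1/2}$ yields

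$$\int_0^\infty\nu_t(B)\,d\Lambda(t)=\frac{\nu(B)}{a(B)}\qquad(B\ne\emptyset). \tag{8}$$

Draw $U$ uniformly from $[0,1]$, and put $t_k=\Lambda^{-1}(k+U)$ for $k\ge0$. By (7) and (8), $\int p_i(t)\,d\Lambda(t)=r/\sigma=1-2r$. Lemma 3.2.4 then gives $\sum_kp_i(t_k)\le1-r$.

So each predictor $i$ can independently join group $k$ with probability $p_i(t_k)$, and join no group with the remaining probability. Our list consists of the nonempty groups, with weights $a(\cdot)$.

**Checking the conditions.** Given $U$, group $k$ has law $\nu_{t_k}$. Condition 1 follows from (8) and Lemma 3.2.4. Given $U$, the predictors join no group independently, each with probability at least $r\ge p_i'$. This gives condition 2. Condition 3 holds because the groups are disjoint.

For condition 4, the function $t\mapsto\mathbb E_{B\sim\nu_t}a(B)$ is nonincreasing and at most $\sigma$. By (8), its integral against $d\Lambda$ is $1-\nu(\emptyset)$. Hence $|\mathbb E[Z\mid U]-1|\le\sigma$.

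Changing the choice of predictor $i$ changes $Z$ by at most $\sigma\sqrt{w_i}$. The squares of these bounds sum to $\sigma^2$. The Efron–Stein and McDiarmid inequalities [12], with $\eta\ge2\sigma$, give

$$\mathbb E(1+Z)^2\le5,\qquad\Pr(|Z-1|>\eta)\le2e^{-\eta^2/(2\sigma^2)} .$$

By Cauchy–Schwarz, the expectation in condition 4 is at most $4e^{-\eta^2/(4\sigma^2)}\le\rho^4$.

Finally, $\sigma\le(1+O(\eta))\rho$, so Lemma 3.2.3 gives $\Gamma\le\gamma\rho^2(1+O(\eta))$. ∎

### 3.5 Exchangeable Experts

*Proof of Theorem 2(b).* Again we may assume that $\rho$ is small. Put $\eta=6\rho$ and $\epsilon=8\eta$. Let $K$ and $K'$ be independent samples from $\mu$. Let $\nu$ be the law that returns $K\cup K'$ with probability $\epsilon$, and $K$ otherwise.

If $\mathcal A$ is closed under supersets and $\mu(\mathcal A)=\alpha$, then

$$\nu(\mathcal A)\ge\alpha(1+\epsilon-\epsilon\alpha),\qquad\nu(\mathcal A^c)\le(1-\alpha)(1-\epsilon\alpha).$$

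These imply (4). The law $\nu$ is exchangeable and supported on sets of size at most $2\xi n$. Also $r=\mathbb E_{B\sim\nu}\sqrt{|B|/n}\le(1+\epsilon)\rho$. Set

$$\sigma=\frac r{1-4\xi}\le3\rho,\qquad a(s)=\sigma\sqrt{s/n}.$$

Define a nonincreasing step function $s(x)$ on $[0,\infty)$ that takes each value $s\ge1$ on an interval of length $\nu(|B|=s)/a(s)$, and is 0 afterwards. Then

$$\int_0^\infty s(x)\,dx=(1-4\xi)n,\qquad\int_0^\infty a(s(x))\,dx=1-\nu(\emptyset).$$

By Lemma 3.2.4, the sizes $s(k+U)$ for $k\ge0$ sum to at most $(1-2\xi)n$. Choose uniformly random disjoint sets with the positive sizes in this sequence, and give a set of size $s$ weight $a(s)$.

Condition 1 follows from Lemma 3.2.4 and symmetry. Given its size, $K_0$ is uniform, and that size is at least $2\xi n$. This gives condition 2. Disjointness gives condition 3. Lemma 3.2.4 gives $|Z-1|\le\sigma\le\eta$, so condition 4 holds with $\zeta=0$.

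Lemma 3.2.3 now yields $\Gamma\le\gamma\rho^2(1+O(\rho+\xi))$, which matches (1). ∎

Note: some restriction on $|K|$ is necessary. Let $K=[n]$ with probability $\alpha$, and let $K$ be a uniform singleton otherwise, with $n\ge\alpha^{-2}$. Then $\rho^2\le4\alpha^2$. But a unanimous report is certainly correct, so $\chi\ge\alpha$ and $\Gamma\ge\alpha/37$.

### 3.6 Wrong Reports Fixed in Advance

*Proof of Theorem 3.* Weakening the adversary cannot reduce the gain, so (1) and (2) show that the gain is $\Omega(\min\{p,np^2\})$. For the converse, we apply Lemma 3.2.2 to instances that the weaker adversary can generate.

**Case 1:** $np\ge1/28$. Place $m=\lfloor1/p\rfloor$ equally spaced sites on the circle and rotate them uniformly. Each predictor independently reports $q$ of a uniformly chosen site. Let $u$ be independent and uniform, and let $u'$ be the next site after $u$.

Given $u'$, the reports are independent, and each is right with probability $1/m\ge p$. So they can be generated from random wrong reports fixed in advance. Since $\Pr(u'<u)=1/(2m)\le p$, the gain is $O(p)$.

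**Case 2:** $np<1/28$. Let $m=\lfloor1/(2p)\rfloor\ge1/(4p)\ge7n$. Draw independent uniform sites $x_1,\dots,x_m$ on the circle, and a uniform vector $\omega\in[m]^n$. Predictor $i$ reports $q(x_{\omega_i})$, and $u'=x_1$.

Let $k\le n$ be the number of distinct chosen sites. Given the reports, $u'$ has mass $1/m$ at each chosen site, and density $1-k/m$ elsewhere.

Put $h=1/(m-k)$, so that $kh\le1/6$. Process the chosen sites in order of their first appearance in $\omega$. Each claims the first $h$ units of unclaimed length to its left on the circle. Now condition the experiment on avoiding the event

$$\mathcal E=\{\text{site 1 is not chosen, and $x_1$ lies in the claimed region}\}.$$

Given the reports, $\mathcal E$ has probability $k/m$. After conditioning, $u'$ has mass $h$ at each chosen site and density 1 on the unclaimed region. So $u'$ is obtained from a uniform $u$, independent of the reports, by moving each claimed point to its owner. By rotation invariance, $u'$ is still uniform. Given $k$, the chosen sites are still independent and uniform.

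*The gain.* Let $x_{(1)}<\dots<x_{(k)}$ be the chosen sites in $[0,1)$. If the claimed region contains 0, its component there ends on the right at some $x_{(j)}$. The length claimed across 0 is then $jh-x_{(j)}$. Since $\Pr(x_{(j)}\le t\mid k)\le\binom kjt^j$,

$$\Pr(u'<u\mid k)\le\sum_{j=1}^k\binom kj\frac{(jh)^{j+1}}{j+1}\le h\sum_{j\ge1}(ekh)^j\le2ekh^2=O(np^2).$$

*Generating the instance.* Given all the sites, the law of $\omega$ is proportional to $1-D(\omega)$, where $D$ is the indicator of $\mathcal E$. Note that $D(\omega)=0$ whenever some $\omega_i=1$.

Let $R_i$ be the operator on measures on $[m]^n$ that resets coordinate $i$ to 1. These operators commute and satisfy $R_i^2=R_i$. Consider

$$L=\prod_i(I-pR_i)\,(1-D).$$

Suppose $\omega$ has exactly $s$ coordinates equal to 1. The constant function 1 contributes $(1-pm)^s$ to $L(\omega)$. In the expansion for $D$, only the term that resets all $s$ of these coordinates can be nonzero, and its absolute value is at most $(pm)^s$. Since $pm\le1/2$, we conclude that $L\ge0$. Finally,

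$$\prod_i\big((1-p)I+pR_i\big)L=(1-p)^n(1-D).$$

So the adversary can draw the sites given $y$, and then draw the wrong reports from the normalized measure $L$. Replacing each by the truth independently with probability $p$ produces exactly our instance. Lemma 3.2.2 bounds the gain by $O(np^2)$. ∎

## 4 Acknowledgments and References

**Acknowledgments**

The questions about weak, conflicting and dependent predictors come from [1]. Season distributions that leave the skier indifferent among buying times are the standard lower-bound tool for this problem [2, 5]. A recent example with an atom followed by an exponential tail appears in [9]. Lemma 3.2.3 extends this technique to random families of atoms.

Minimax quadratic scores are standard in robust forecast aggregation [10, 11]. Lemma 3.2.4 is systematic sampling, and the claiming rule in Section 3.6 is a continuous form of linear probing.
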